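# Interactive Fair Representations: Removing the Cost of Mistrust Takes $\Theta(k\log^2(1/\varepsilon))$ Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation protects individuals from a data user who may wish to discriminate. McNamara, Ong and Williamson showed that this protection can reduce the accuracy available to well-behaved users, and called the loss the *cost of mistrust*. When the user's target variable is confidential, there are populations on which no representation avoids it. We show that the cost can be removed by letting the user send feedback to the data producer, and we determine how much the user must disclose. With $k$ sensitive groups, $\Theta(k\log^2(1/\varepsilon))$ bits per individual are sufficient, and in the worst case necessary, to reduce the cost to $\varepsilon$. Our protocol works for every distribution, classifier and input dimension. It enforces statistical parity or disparate impact constraints exactly, even if the user lies and has unlimited computing power. The matching lower bound concerns mutual information, and holds for any number of messages and any number of individuals handled in sequence.

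## 1 Introduction

Organizations that make decisions about people often obtain their data from someone else. A bank assessing a loan application, for instance, consults a credit bureau. This gives regulators a point at which to intervene. If the bureau releases only a representation that is independent of race or gender, then the bank cannot use it to discriminate on those grounds (Zemel et al. 2013; Madras et al. 2018).

McNamara, Ong and Williamson (2019) formalized this arrangement between a *data producer*, a *data user* and a *data regulator*. They quantified its benefit, which is a limit on what an adversarial user can do. They also identified two costs relative to a trusted user: a worse trade-off between fairness and accuracy, called the *cost of mistrust*, and a loss of individual fairness. They traced benefit and costs to one cause, namely that good and bad users face the same restrictions.

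The mistrust runs in both directions. As those authors observed, the user's target variable may be commercially confidential, so the producer has to work without it. This matters even in tiny examples. Let the input be two random bits, the sensitive variable their parity, and the target one of the two bits. A trusted user can be perfectly accurate and perfectly fair. Yet every representation independent of the parity limits accuracy to $3/4$ on at least one of the two targets (Spekkens et al. 2009).

A user who discloses nothing may therefore pay a constant cost, while a user who discloses everything need pay none. We determine what lies between these extremes.

### 1.1 Contributions of This Paper

**Scientific significance:** The benefit of a fair representation can be separated from both of its costs. The price is a small amount of confidentiality. If the user discloses $b$ bits per individual, the least worst-case cost of mistrust decays as $2^{-\Theta(\sqrt{b/k})}$, where $k$ is the number of groups. This rate does not involve the input dimension or the complexity of the user's model.

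**Policy significance:** A regulator can guarantee group fairness by overseeing the producer alone. Nobody needs to inspect the user's model or believe the user's messages. The guarantee uses no cryptographic assumption, and it is exact even though the producer has only samples.

**Novel technical results:** Our main result is the tight bound on disclosure (Theorem 1). The upper bound comes from a protocol that nearly eliminates the cost of mistrust (Theorem 2) and the cost for individual fairness (Theorem 3), while constraining every adversary (Theorem 6). For statistical parity between two groups, a producer who knows the distribution need not see the individual's sensitive variable (Theorem 7).

The lower bound (Theorem 4) is the main technical contribution. It shows that any accurate and fair protocol reveals logarithmically many linear equations in the target, each worth logarithmically many bits. We also show that repeated interaction is essential. With a fixed number $r$ of user messages, the required disclosure is $k\varepsilon^{-2/r}$ up to a logarithmic factor (Theorem 5).

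Each theorem is followed by a proof idea. Full proofs, a summary and a worked example are in the Appendices.

## 2 Background

Parity limits accuracy when base rates differ (Zhao and Gordon 2019), but a trusted user pays that cost too. If the producer knows the target, a randomized representation adds no further loss (Agarwal and Deshpande 2022). Likewise, a party holding the user's classifier can post-process it (Hardt, Price, and Srebro 2016). Strack and Yang (2024) characterize the signals that are independent of a sensitive variable, and the best such signal depends on the decision problem. Lechner et al. (2021) prove impossibility results for representations shared between tasks. Finite-sample guarantees are known for restricted representations (Jovanović et al. 2023) and for post-processing (Chzhen and Schreuder 2022). Like the latter, we obtain exact fairness from exchangeability.

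Kilbertus et al. (2018) use secure computation to protect both sensitive attributes and models. Our setting has two parties with unlimited computing power, so such tools are unavailable. In this setting, Bar-Yehuda et al. (1993) measure the information that computing a function must leak, and Kurri and Prabhakaran (2020) study when specified functions of the inputs can be hidden perfectly. The closest formulation we know of is that of Ioannidis et al. (2014). They balance the privacy of an attribute, accuracy, and an analyst's disclosure in a linear model of ratings. To our knowledge, the disclosure needed for arbitrary classifiers has not previously been determined.

Several of our ingredients have precedents. Hiding a record among decoys is a standard idea, and narrowing down the candidates resembles interactive hashing (Naor et al. 1998). Our partitions are an easy case of necklace splitting (Alon 1987). The lower bound treats a protocol as a walk of posteriors in small steps (Braverman et al. 2013), and counts level crossings as in reverse maximal inequalities (Gundy 1969). The Fourier step in Lemma 3 follows Halász (1977) and Ferber, Jain and Zhao (2018).

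## 3 Fair Classification vs Interactive Fair Representation

We first describe the trusted user who serves as our benchmark, and then the interactive problem.

### 3.1 Fair Classification

An individual has an input $X$ in a measurable space $\mathcal X$, a sensitive variable $S\in[k]:=\{1,\dots,k\}$ with $k\ge2$, and a binary target variable $Y$. Let $P_s$ be the distribution of $X$ given $S=s$. The cost-sensitive risk of a decision $\hat Y$ is
$$R_Y(\hat Y):=(1-c_Y)\,p(\hat Y=0,Y=1)+c_Y\,p(\hat Y=1,Y=0).$$
By a *target* we mean a conditional distribution of $Y$ given $(X,S)$, together with $c_Y\in[0,1]$.

A hypothesis $h:\mathcal X\times[k]\to[0,1]$ decides $1$ with probability $h(X,S)$. Allowing $h$ to use $S$ only strengthens the benchmark. Its *rate vector* $a(h)$ has coordinates $a_s(h):=p(\hat Y=1\mid S=s)$.

**Definition 1** (Fairness constraint). *A fairness constraint is a convex set $\mathcal C\subseteq[0,1]^k$ that contains $\mathbf 0$ and is closed under $a\mapsto\mathbf 1-a$.*

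Statistical parity with tolerance $\tau$ is the set $\mathcal C_\tau:=\{a:|a_s-a_{s'}|\le\tau\text{ for all }s,s'\}$, and *exact parity* is $\mathcal C_0$. Disparate impact constraints, $a_s\ge\beta a_{s'}$ and $1-a_s\ge\beta(1-a_{s'})$ with $\beta\in[0,1]$, are also of this kind. A trusted user achieves
$$\inf\{R_Y(h):a(h)\in\mathcal C\}.\tag{1}$$

### 3.2 Interactive Fair Representation

The producer observes $(X,S)$. The user knows the population distribution and its own target, but learns about the individual only from the producer.

**Definition 2** (Protocol). *Independent individuals $1,\dots,T$ arrive in turn. For each, the producer and user exchange messages in a session, and the user makes a decision before the next individual arrives. Both parties have private randomness and unlimited memory. Messages consist of bits and elements of $\mathcal X$. Sessions have bounded length, but the bound is arbitrary.*

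An ordinary representation is a protocol in which the user is silent.

**Definition 3** (Enforcement and cost of mistrust). *A protocol enforces $\mathcal C$ if the rate vector of every decision lies in $\mathcal C$, whatever messages the user sends and however it decides. Its cost of mistrust is the supremum, over targets and sessions, of $R_Y(\hat Y)$ minus (1) when the user follows the protocol.*

**Definition 4** (Disclosure). *Draw the target from a prior, and consider the mutual information in bits between the target and everything the producer sees. The disclosure is the supremum of this quantity over priors, divided by $T$.*

Let $b^*(k,\varepsilon)$ be the infimum of those $b$ for which every distribution of $(X,S)$ and every $T$ admit a protocol that enforces exact parity, with cost of mistrust at most $\varepsilon$ and disclosure at most $b$.

**Theorem 1** (Disclosure needed to remove the cost of mistrust). *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $k\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
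$$c\,k\log^2(1/\varepsilon)\le b^*(k,\varepsilon)\le C\,k\log^2(1/\varepsilon).$$
*The upper bound holds for every fairness constraint.*

*Proof idea.* The protocol below halves $k$ lists of length $O(\varepsilon^{-2})$ until they are exhausted. Each halving of a list takes $O(\log(1/\varepsilon))$ bits. The lower bound is Theorem 4. □

### 3.3 The Lineup Protocol

Fix integers $t\ge2$ and $r\ge1$, and let $n:=t^r-1$. Divide $[0,1]^k$ into cubes of side $1/n$, and fix one point of $\mathcal C$ in each cube that meets $\mathcal C$. We call these points *permitted*. The user has a hypothesis $h$ with $a(h)\in\mathcal C$. Each session runs as follows.

1. **Lineups.** For each group $s$, the producer draws a list of $n$ fresh samples from $P_s$. In list $S$, it overwrites a secret, uniformly random position with $X$. This is the *real entry*. It sends all $k$ lists, and every entry starts *active*.
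2. **Private labels.** The user independently labels each entry $x$ of each list $s$, choosing $1$ with probability $h(x,s)$. Its first message will include the permitted point $a$ in the cube containing $a(h)$.
3. **Narrowing.** For rounds $j=0,\dots,r-1$:
   - For each list and each label, the user counts the active entries with that label modulo $t$. It *retires* that many of them, announcing their positions and label. An entry retired in round $j$ has *weight* $t^j$.
   - The user splits the remaining active entries of each list into $t$ numbered parts, with equal sizes and equal numbers of ones.
   - The producer answers with the number of the part containing the real entry, or with a uniformly random number if that entry has been retired. In every list, the other parts are discarded.
4. **Decision.** Let $q_s$ be the total weight retired with label $1$ from list $s$, divided by $n$. Let $y$ be the announced label of the real entry. If $y=1$ and $q_S>a_S$, the producer flips $y$ with probability $(q_S-a_S)/q_S$. If $y=0$ and $q_S<a_S$, it flips $y$ with probability $(a_S-q_S)/(1-q_S)$. It sends the result, which the user adopts as $\hat Y$.

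The producer cannot verify labels. It checks only that $a$ is permitted, that retired entries were active, that the parts of each list have equal size, and that all active entries are retired in the last round. A message that fails these public checks is replaced by a default message that passes them.

## 4 Costs of Interactive Fair Representation

We show that both costs identified by McNamara, Ong and Williamson can be made arbitrarily small. We then bound from below the cost that replaces them.

### 4.1 Cost of Mistrust

**Theorem 2** (Upper bound on cost of mistrust). *In each session of the lineup protocol, the user sends $r$ messages with at most $3krt\lceil\log_2(n+1)\rceil$ bits in total. Its decision can be coupled with the decision of $h$ so that, within every group, they differ with probability at most $3/(2\sqrt n)$. Hence the cost of mistrust is at most $2/\sqrt n$.*

*Proof idea.* Each part can be chosen as a cyclic interval, so one position describes it. The weights record the base-$t$ digits of the number of ones, so $q_s$ is the empirical rate of list $s$. The only error is the final flip, which corrects sampling noise. □

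The coupling also bounds the change in the penalized risk $R_Y-\lambda R_S$, through which the cost of mistrust was originally defined, by $2(1+|\lambda|)/\sqrt n$.

### 4.2 Cost for Individual Fairness

With slight smoothing, the protocol reproduces $h$ at every point.

**Theorem 3** (Upper bound on individual unfairness). *Let $n\ge16$ and $\gamma:=n^{-1/4}$. If the user runs the protocol with $(1-2\gamma)h+\gamma$, then for every $x$ and $s$,*
$$|p(\hat Y=1\mid X=x,S=s)-h(x,s)|\le3\gamma.$$

*Proof idea.* Smoothing keeps the rates away from $0$ and $1$, so neither label is flipped often. □

Suppose that $h$ is individually fair, in the sense that $|h(x,s)-h(x',s')|\le d(x,x')$. Then the protocol satisfies the same inequality with additive slack $6\gamma$, for *all* pairs of individuals. Achieving slack $\varepsilon$ still takes $O(k\log^2(1/\varepsilon))$ bits.

### 4.3 Cost for Confidentiality

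Our lower bounds use the following population.

**Definition 5** (Random labelling problem). *The input $X$ is uniform on $[k]\times[N]$, and $S$ is its first coordinate. The target is $Y=H(X)$ with $c_Y=1/2$, where $H$ is a uniformly random binary labelling of $[k]\times[N]$. A protocol is $\varepsilon$-good if it enforces $\mathcal C_\varepsilon$ and its risk, averaged over $H$ and the sessions, exceeds the optimum (1) for $\mathcal C_0$ by at most $\varepsilon$.*

These targets are linear threshold functions of a one-hot input. A good protocol may be slightly unfair, although it competes only with exactly fair hypotheses.

**Theorem 4** (Lower bound on disclosure). *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$, $T\ge1$ and $N\ge T^2/\varepsilon^3$. The transcript $Z$ of every $\varepsilon$-good protocol satisfies*
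$$I(H;Z)\ge c\,Tk\log^2(1/\varepsilon).$$

*Proof idea.* We follow the posterior distribution of $X$ given the transcript. Fairness and accuracy force the posterior mean of $H$ to be nearly equal across groups at the end. By the martingale property, it is nearly equal throughout. Each moment therefore shows the producer an approximate linear equation in $H$.

The posterior must eventually concentrate. On the way, about $2^j$ inputs must at some time have mass $2^{-j}$, for $\Omega(\log(1/\varepsilon))$ values of $j$. The posteriors at those times form a matrix with bounded row sums and trace $\Omega(\log(1/\varepsilon))$. Its rank is therefore $\Omega(\log(1/\varepsilon))$, even after deleting $\varepsilon^{-\Omega(1)}$ columns. An unrelated labelling satisfies such a system with probability $2^{-\Omega(\log^2(1/\varepsilon))}$. □

**Theorem 5** (Lower bound with few messages). *Let $T=1$ and $N\ge\varepsilon^{-2}$. If an $\varepsilon$-good protocol uses at most $r\ge1$ user messages and $I(H;Z)\le b$ bits, then*
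$$\varepsilon\ge\frac1{360}\left(\frac{72b}{k}+4\right)^{-r/2}.$$

*Proof idea.* The posterior has Euclidean norm $O(\varepsilon)$ before the user first speaks. Each user message allows that norm to grow by a factor $O(\sqrt{1+b/k})$. Accuracy requires it to reach constant order. □

Theorem 2 with $t=\lceil(5/\varepsilon^2)^{1/r}\rceil$ uses $O(kr\varepsilon^{-2/r}\log(1/\varepsilon))$ bits when $r\le\log_2(1/\varepsilon)$. The exponent $2/r$ is therefore optimal for every fixed $r$.

## 5 Benefits of Interactive Fair Representation

Feedback gives an adversary influence over what it sees. We show that this does not help it to discriminate.

### 5.1 Benefit for Statistical Parity and Disparate Impact

**Theorem 6** (Fairness against every adversary). *The lineup protocol enforces $\mathcal C$ for all $t$, $r$ and $P_1,\dots,P_k$. For exact parity, the user's entire view is independent of $S$.*

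*Proof idea.* Whatever the user does, the producer's answers are uniformly distributed and independent of $S$. The final bit has exactly the permitted rates $a$. □

### 5.2 Benefit Without the Sensitive Variable at Test Time

In the original formulation there are two groups, and the producer sees only $X$ at test time.

**Theorem 7** (Producer who sees only the input). *Let $k=2$, and suppose that the producer knows $P_1$ and $P_2$ but does not observe $S$. For every $\tau\ge0$ and $0<\varepsilon\le1/2$, some protocol enforces $\mathcal C_\tau$ using $O(\log^2(1/\varepsilon))$ user bits per session. It reproduces any $h:\mathcal X\to[0,1]$ with $a(h)\in\mathcal C_\tau$ to within $\varepsilon$ at every input.*

*Proof idea.* Treat the positive and negative parts of $P_1-P_2$ as the two groups. □

## 6 Conclusion

An untrusted user can come within $\varepsilon$ of a trusted one while remaining unable to violate the fairness constraint. In the worst case it must disclose $\Theta(k\log^2(1/\varepsilon))$ bits per individual to do so.

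These results have limits. As with ordinary representations, the user must have no side information about the individual. The guarantee covers one session per individual, so it does not constrain users who pool separate sessions. Each session shows the user $O(k/\varepsilon^2)$ fresh samples sorted by group. Disclosure also accumulates across individuals, which Theorem 4 shows is unavoidable in general. Open questions include the leading constant in Theorem 1, the disclosure needed when individuals are decided in batches, and constraints that depend on the target, such as equalized odds.

## A Summary of Disclosure Bounds

Table 1: Worst-case disclosure per individual for exact parity and cost of mistrust $\varepsilon$, as $\varepsilon\to0$.

| User messages | Lower bound | Upper bound (Theorem 2) |
|---|---|---|
| None | Impossible (Theorem 5 with $b=0$) | – |
| Fixed $r\ge1$ | $\Omega(k\varepsilon^{-2/r})$ (Theorem 5) | $O(kr\varepsilon^{-2/r}\log(1/\varepsilon))$ |
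| Unrestricted | $\Omega(k\log^2(1/\varepsilon))$ (Theorem 4) | $O(k\log^2(1/\varepsilon))$ |

## B Theorem Proofs

### B.1 Proof of Theorem 1 (Disclosure Needed to Remove the Cost of Mistrust)

Run the lineup protocol with $t=2$ and $r=\lceil\log_2(5/\varepsilon^2)\rceil$, so that $n\ge4/\varepsilon^2$. By Theorems 2 and 6, it enforces $\mathcal C$, has cost at most $\varepsilon$, and uses at most $6kr^2$ user bits per session.

The producer's inputs, samples and coins are independent of the target. Its view is a function of these and the user's bits. Hence the disclosure is at most $6kr^2$.

Conversely, a protocol that enforces exact parity at cost at most $\varepsilon$ is $\varepsilon$-good on the random labelling problem, so Theorem 4 applies. □

### B.2 Proof of Theorem 2 (Upper Bound on Cost of Mistrust)

Let $V$ consist of the lists, the user's private randomness and the producer's $r$ answers. It determines $a$ and $q_1,\dots,q_k$.

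**Lemma 1.** *For every user strategy, $V$ is independent of $S$, and $p(y=1\mid V,S=s)=q_s$.*

*Proof.* Given $S$ and the secret position, the lists consist of independent samples from $P_1,\dots,P_k$. So the lists and the user's randomness are independent of $S$ and that position. Condition on them, and fix a sequence of answers $w\in[t]^r$. This determines all of the user's messages.

Let $n_j$ be the number of active entries of list $s$ at the start of round $j$, and $e_j$ the number retired in that round. The producer's checks give $n_j=e_j+tn_{j+1}$ and $n_r=0$. Hence $\sum_je_jt^j=n$.

If the real entry is one that is discarded along $w$, then $w$ has probability zero. If it is one that is retired in round $j$, then the first $j$ answers are forced to agree with $w$ and the rest are uniform. In that case $w$ has probability $t^{j-r}$. Averaging over the secret position gives
$$p(w\mid S=s)=\frac1n\sum_je_jt^{j-r}=t^{-r},\qquad p(w,y=1\mid S=s)=q_st^{-r}.\qquad\square$$

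*Communication.* Consider a cyclic binary sequence of length $tm$ with $tc$ ones. Its intervals of length $m$ contain $c$ ones on average, and neighbouring intervals differ by at most one. So some interval contains exactly $c$ ones. Removing it and repeating gives the required partition, which is described by $t-1$ starting positions.

At most $t-1$ entries of each label are retired per list and round. Each list and round therefore takes $3(t-1)$ numbers from $\{0,\dots,n\}$, where $0$ marks an unused slot. Naming $a$ takes $k$ more. The total is at most $3krt$ numbers.

*Accuracy.* Suppose that a label occurs $c$ times in a list. At the start of round $j$ it occurs $\lfloor c/t^j\rfloor$ times among the active entries, so the number retired is the $j$th base-$t$ digit of $c$. Since $c<t^r$, nothing is active after the last round. Moreover, $nq_s$ is the number of ones in list $s$, which is binomial with parameters $n$ and $a_s(h)$.

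The label $y$ of the real entry is a decision made by $h$. By Lemma 1, it is flipped with probability $|q_s-a_s|$ given $V$ and $S=s$. Thus
$$p(\hat Y\ne y\mid S=s)=\mathbb E|q_s-a_s|\le\frac1{2\sqrt n}+\frac1n\le\frac3{2\sqrt n}.$$
Losses lie in $[0,1]$, so choosing $h$ within $1/(2\sqrt n)$ of the infimum (1) completes the proof. □

### B.3 Proof of Theorem 3 (Upper Bound on Individual Unfairness)

Let $h':=(1-2\gamma)h+\gamma$. Since $\frac12\mathbf 1\in\mathcal C$ and $\gamma\le\frac12$, we have $a(h')\in\mathcal C$. Since $1/n\le\gamma/2$, every $a_s$ lies in $[\gamma/2,1-\gamma/2]$. Both flip probabilities are therefore at most $2|q_s-a_s|/\gamma$.

Fix the real entry to be any $x$, placed in list $s$. The other $n-1$ labels in that list are independent with mean $a_s(h')$. Hence
$$\mathbb E|q_s-a_s|\le\frac1{2\sqrt n}+\frac2n\le\frac1{\sqrt n}=\gamma^2.$$
A flip thus has probability at most $2\gamma$. Finally, $y=1$ with probability $h'(x,s)$, and $|h'-h|\le\gamma$. □

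### B.4 Proof of Theorem 4 (Lower Bound on Disclosure)

In this subsection and the next, labels and decisions take values $\pm1$. We write $H_s\in\{\pm1\}^N$ for the labelling of group $s$, and $U$ for a uniformly random sign vector independent of everything else. Information is measured in nats, which only decreases its numerical value.

We use the variational formula for relative entropy (Boucheron, Lugosi, and Massart 2013, Chapter 4) in the following form. For every real function $F$,
$$\mathbb EF(Z,H)\le I(H;Z)+\mathbb E\ln\mathbb E\big[e^{F(Z,U)}\mid Z\big].\tag{2}$$

Encode all messages as bits. At time $m$ of session $i$, define the *mass* of $x\in[N]$ in group $s$ by
$$u^{i,s}_m(x):=k\,p\big(X_i=(s,x)\mid\text{transcript so far}\big).$$
Each mass starts the session at $1/N$. We omit $m$ to denote the end of the session. Let
$$\Delta_{i,s}:=|\langle u^{i,s},H_s\rangle-\hat Y_i|,\qquad\mathcal I:=\{(i,s):i\le T,\ s\text{ odd},\ s<k\}.$$
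Note that $|\mathcal I|\ge Tk/3$. Below, "on average" means averaged over $\mathcal I$.

**Lemma 2.** *Masses are unchanged by user messages. They are martingales in $m$, whether or not we also condition on $H$. If the protocol is $\varepsilon$-good and $N\ge\varepsilon^{-2}$, then $\mathbb E[\Delta_{i,s}+\Delta_{i,s+1}]\le\delta:=24\varepsilon$ on average.*

*Proof.* The probability of a transcript prefix is a function of the producer's inputs and coins, multiplied by a function of $H$ and the user's coins. These two collections start independent, so they remain independent given any prefix. This proves the first two claims.

Randomly flipping majority labels within each group turns $H$ into a hypothesis with all rates $1/2$. Its expected error probability is at most $1/(2\sqrt N)\le\varepsilon$. Risk is half the error probability, so the protocol's error probability, averaged over $H$ and the sessions, is at most $3\varepsilon$.

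The total mass $\|u^{i,s}\|_1$ is the likelihood ratio between the transcript given $S_i=s$ and the unconditioned transcript. Enforcement of $\mathcal C_\varepsilon$ bounds their total variation distance by $\varepsilon$. So $\mathbb E\big|\|u^{i,s}\|_1-1\big|\le2\varepsilon$. By the conditional independence above,
$$\mathbb E\big|\langle u^{i,s},H_s\rangle-\hat Y_i\|u^{i,s}\|_1\big|\le2p(\hat Y_i\ne Y_i\mid S_i=s).$$
Summing over all $i$ and $s$ gives $\sum\mathbb E\Delta_{i,s}\le8\varepsilon Tk\le24\varepsilon|\mathcal I|$. □

The next lemma turns a large trace into a small probability.

**Lemma 3.** *Let $B\in\mathbb R^{A\times A}$ have absolute row sums at most $16$. Let $0<\rho\le1/|A|$, and let $K,d$ be positive integers. Suppose that $\sum_{x\in A'}B_{xx}\ge17d$ whenever $A'$ omits fewer than $Kd$ elements of $A$. Then for every $z\in\mathbb R^A$,*
$$p(\|BU+z\|_2\le\rho)\le2\,(2/\sqrt K)^d.$$

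*Proof.* Call a sequence of $d$ columns a *block* if each is at distance more than $\rho$ from the span of its predecessors. We claim that there are $K$ disjoint blocks.

Suppose that fewer than $K$ have been removed, leaving the columns indexed by $A'$. Try to build another block greedily. If this fails, all remaining columns lie within $\rho$ of a subspace of dimension at most $d-1$. Project them onto it and keep the rows in $A'$. The resulting square matrix has rank at most $d-1$, and its entries are within $\rho$ of those of $B$. Its absolute row sums are at most $17$, and hence so are the moduli of its eigenvalues. Its trace is therefore at most $17(d-1)$. But its trace is at least $17d-1$, a contradiction.

Write $B_y$ for column $y$, and let $\xi$ be a standard Gaussian vector in $\mathbb R^A$. For every $v$,
$$\mathbf 1(\|v\|_2\le\rho)\le2e^{-\|v\|_2^2/(2\rho^2)}=2\,\mathbb Ee^{\mathrm i\langle\xi,v\rangle/\rho}.$$
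Averaging over $U$ and applying Hölder's inequality gives
$$p(\|BU+z\|_2\le\rho)\le2\,\mathbb E\prod_{y\in A}\Big|\cos\frac{\langle\xi,B_y\rangle}\rho\Big|\le2\prod_{\text{blocks}}\Big(\mathbb E\prod_{y\in\text{block}}\Big|\cos\frac{\langle\xi,B_y\rangle}\rho\Big|^K\Big)^{1/K}.$$

Given the earlier inner products in its block, $\langle\xi,B_y\rangle/\rho$ is Gaussian with variance at least $1$. Its density $f$ is unimodal, so for every $w$,
$$\sum_{j\in\mathbb Z}f(w+j\pi)\le\max f+\frac1\pi\le\frac1{\sqrt{2\pi}}+\frac1\pi.$$
Also $\int_{-\pi/2}^{\pi/2}\cos^Kw\,dw\le\int_{\mathbb R} e^{-Kw^2/2}dw=\sqrt{2\pi/K}$. Each factor in a block thus has conditional expectation at most $(1+\sqrt{2/\pi})/\sqrt K\le2/\sqrt K$. □

We now prove the theorem. Write $I(H;Z)=bT$, and set
$$J:=\Big\lfloor\tfrac13\log_2\frac1{17\delta}\Big\rfloor,\qquad\eta:=\frac{\delta}{T4^J}.$$
Choosing $\varepsilon_0$ small makes $J$ larger than any given constant. We must show that $b=\Omega(kJ^2)$, so we may assume that $b\le kJ^2$.

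**Step 1: no mass grows by more than a factor of four in one step.** Suppose that the producer's next bit has a value whose probability, given the transcript, is $\omega\in(0,1/4)$. Insert a hint before that bit. The hint is "maybe" if the bit takes this value or a fresh fair coin lands heads, and is "no" otherwise.

Each hint has probability at least $3/8$. After "no", the bit is determined. After "maybe", $\omega$ becomes $2\omega/(1+\omega)\in[1.6\omega,2/5]$. After finitely many such insertions, every possible producer bit has conditional probability at least $1/4$. Bayes' rule then gives $u^{i,s}_{m+1}\le4u^{i,s}_m$.

The hints are generated from the original transcript and fresh coins. They therefore change neither $I(H;Z)$ nor the masses at the end of any session. We use the modified protocol from now on.

**Step 2: the final mass concentrates on fresh inputs.** Call $x$ *old* for $(i,s)$ if its mass in group $s$ was at least $\eta$ at some time in an earlier session, and *fresh* otherwise. By Doob's maximal inequality, the expected number of old inputs is at most $T/\eta$. They are determined before session $i$. Their expected total final mass is therefore at most
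$$\frac{T}{\eta N}=\frac{T^24^J}{\delta N}\le\delta,$$
where we used $4^J\le1/\delta$ and $N\ge T^2/\delta^3$.

Let $\ell^{i,s}$ retain the coordinates of $u^{i,s}$ that are below $2^{-J}$. View it as a vector on $[k]\times[N]$ supported on group $s$. Then $\mathbb E\|\ell^{i,s}\|_2^2\le2^{-J}$. For $i<i'$, conditioning on the first $i$ sessions gives $\mathbb E\langle u^{i,s},u^{i',s}\rangle=1/N$. Hence $Q:=\|\sum_{\mathcal I}\ell^{i,s}\|_2^2$ satisfies
$$\mathbb EQ\le|\mathcal I|(2^{-J}+T/N)\le2^{1-J}|\mathcal I|.$$

The sum $\sum_{\mathcal I}|\langle\ell^{i,s},U\rangle|$ is a maximum of $2^{|\mathcal I|}$ linear forms in $U$, each of squared norm at most $Q$. Applying (2) to $\lambda>0$ times this sum gives
$$\lambda\,\mathbb E\sum_{\mathcal I}|\langle\ell^{i,s},H\rangle|\le bT+|\mathcal I|\ln2+\frac{\lambda^2}2\mathbb EQ\le|\mathcal I|\,(4J^2+\lambda^22^{-J}).$$
Taking $\lambda=2J2^{J/2}$ shows that $\mathbb E|\langle\ell^{i,s},H\rangle|\le4J2^{-J/2}$ on average.

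Let $M_{i,s}$ be the total final mass of those fresh inputs whose final mass is at least $2^{-J}$. Since $|\hat Y_i|=1$,
$$1-M_{i,s}\le\Delta_{i,s}+(\text{final mass of old inputs})+|\langle\ell^{i,s},H\rangle|.$$
By Markov's inequality, on average and for small $\varepsilon_0$,
$$p(M_{i,s}<1/2)\le2(2\delta+4J2^{-J/2})\le1/32.\tag{3}$$

**Step 3: many inputs reach each level.** Fix $(i,s)$ and an integer $j$ with $J<j\le2J$. List the fresh inputs in the order in which their mass first reaches $2^{-j}$ during the session, breaking ties by index. Call level $j$ *rich* if at least $2^{j-8}$ inputs are listed.

Masses start at $1/N<2^{-j}$. By Step 1, an input has mass less than $4\cdot2^{-j}$ when it is listed. By optional stopping, the first $2^{j-8}$ listed inputs (or all of them, if there are fewer) have expected total final mass at most $1/64$.

If level $j$ is not rich and $M_{i,s}\ge1/2$, then this total is at least $1/2$, which has probability at most $1/32$. Together with (3), level $j$ fails to be rich with probability at most $1/16$ on average.

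Now consider three conditions on $(i,s)$:

- (a) at least $J/2$ levels are rich;
- (b) $\|u_m^{i,s}\|_1\le16$ for all $m$;
- (c) $|\langle u_m^{i,s},H_s\rangle-\langle u_m^{i,s+1},H_{s+1}\rangle|\le16\delta$ for all $m$.

On average, (a) fails with probability at most $1/8$ by Markov's inequality. Each of (b) and (c) fails with probability at most $1/16$ on average, by Doob's inequality and Lemma 2. So all three hold with probability at least $3/4$ on average.

**Step 4: a matrix with large trace.** Conditions (a) and (b) depend only on $Z$. If either fails, put $A_{i,s}:=\emptyset$.

Otherwise, go through the rich levels in increasing order. At level $j$, choose by a fixed rule $2^{j-9}$ listed inputs that have not yet been chosen. This is possible because fewer than $2^{j-9}$ were chosen earlier. Let $A_{i,s}$ be the set of chosen inputs, so that $|A_{i,s}|\le4^J$. For $x$ chosen at level $j$, let $m(x)$ be the time at which it first reaches mass $2^{-j}$. Define
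$$B_{xy}:=u^{i,s}_{m(x)}(y),\qquad x,y\in A_{i,s}.$$

The row sums are at most $16$. An input chosen at level $j$ has diagonal entry at least $2^{-j}$. These lower bounds sum to at least $J/1024$, and each is at most $2^{-J}$. So the trace remains at least $J/1024-1$ after deleting any $2^J$ indices. Lemma 3 applies with
$$\rho=4^{-J},\qquad d=\lfloor(J/1024-1)/17\rfloor,\qquad K=\lfloor2^J/d\rfloor.$$
It gives a probability bound $\theta:=2(2/\sqrt K)^d$ with $\ln(1/\theta)=\Omega(J^2)$.

**Step 5: the transcript distinguishes $H$ from $U$.** Let $\tilde u_m^{i,s}$ be $u_m^{i,s}$ with the coordinates in $\bigcup_{i'>i}A_{i',s}$ set to zero. Those inputs are fresh in a later session, so they have mass below $\eta$ throughout session $i$. This has two consequences. The removed mass is at most $T4^J\eta=\delta$. Also, since $\eta\le4^{-J}$, the sets $A_{1,s},\dots,A_{T,s}$ are disjoint.

Say that a labelling $g$ *passes test* $(i,s)$ if $A_{i,s}\ne\emptyset$ and
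$$\big|\langle\tilde u^{i,s}_{m(x)},g_s\rangle-\langle u^{i,s+1}_{m(x)},g_{s+1}\rangle\big|\le17\delta\quad\text{for all }x\in A_{i,s}.$$
Let $W(Z,g)$ be the number of tests passed. Conditions (a)–(c) imply that $H$ passes, so $\mathbb EW(Z,H)\ge\frac34|\mathcal I|$.

Now fix $Z$. Reveal $U$ outside the sets $\{s\}\times A_{i,s}$, and then on these sets one at a time, in order of increasing $i$. The outcome of test $(i,s)$ is determined once its own set has been revealed. Given the earlier revelations, passing it requires
$$\|BU_{A_{i,s}}+z\|_2\le2^J\cdot17\delta\le\rho$$
for a fixed vector $z$. This has conditional probability at most $\theta$. It follows that $\mathbb E[\theta^{-W(Z,U)}\mid Z]\le2^{|\mathcal I|}$.

Applying (2) with $F=W\ln(1/\theta)$ gives
$$I(H;Z)\ge|\mathcal I|\Big(\frac34\ln\frac1\theta-\ln2\Big)=\Omega(TkJ^2).\qquad\square$$

### B.5 Proof of Theorem 5 (Lower Bound with Few Messages)

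We use two standard inequalities. The first is $\mathbb E|\langle v,U\rangle|\ge\|v\|_2/\sqrt2$ (Szarek 1976). For the second, suppose that flipping sign $x$ changes a function $\Phi$ by at most $2c_x$. Then every distribution $\nu$ on sign vectors satisfies
$$|\mathbb E_\nu\Phi-\mathbb E\Phi(U)|\le\|c\|_2\sqrt{2\,\mathrm{KL}(\nu\,\|\,\text{uniform})}.\tag{4}$$
This is the bounded differences inequality combined with the variational formula (Boucheron, Lugosi, and Massart 2013).

We drop the session index. The labellings of different groups are independent, so the informations $I((H_s,H_{s+1});Z)$ over odd $s<k$ sum to at most $b$. By Lemma 2 and Markov's inequality, some odd $s$ satisfies both
$$I(G;Z)\le9b/k\quad\text{and}\quad\mathbb E[\Delta_s+\Delta_{s+1}]\le\delta':=72\varepsilon,$$
where $G:=(H_s,H_{s+1})$.

Allowing empty messages, we may assume that the producer sends $r+1$ messages, alternating with the user's $r$. Let $v_j\in\mathbb R^{2N}$ be the value of $(u^s,-u^{s+1})$ after $j$ producer messages. Let $|v_j|$ be its coordinatewise absolute value. By Lemma 2,
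$$\mathbb E|\langle v_j,G\rangle|\le\mathbb E|\langle v_{r+1},G\rangle|\le\delta'.$$

Let $Z_j$ be the transcript through the user's $j$th message, with $Z_0$ empty. Let $D_j$ be the relative entropy of the law of $G$ given $Z_j$ from the uniform law. Then $(D_j)$ is a submartingale with $D_0=0$ and $\mathbb ED_r\le9b/k$. Put $\Lambda:=(72b/k+4)^{1/2}$, and let $\chi_j$ indicate that $D_0,\dots,D_j\le\Lambda^2/4$. Doob's inequality gives $\mathbb E\chi_r\ge1/2$.

Given $Z_j$, the vector $v_{j+1}$ is independent of $G$, and $\mathbb E[|v_{j+1}|\mid Z_j]=|v_j|$. Apply (4) to $\Phi(g):=\mathbb E[|\langle v_{j+1},g\rangle|\mid Z_j]$ with $c=|v_j|$. Together with Szarek's inequality, this gives
$$\mathbb E[\|v_{j+1}\|_2\mid Z_j]\le\sqrt2\,\mathbb E[|\langle v_{j+1},G\rangle|\mid Z_j]+2\|v_j\|_2\sqrt{D_j}.$$
Hence $\alpha_j:=\mathbb E[\|v_j\|_2\,\chi_{j-1}]$ satisfies $\alpha_1\le\sqrt2\delta'$ and $\alpha_{j+1}\le\sqrt2\delta'+\Lambda\alpha_j$. Since $\Lambda\ge2$, we obtain $\alpha_r\le2\sqrt2\,\delta'\Lambda^{r-1}$.

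Finally, consider
$$\Psi(g):=\mathbb E\Big[\big|\langle|v_{r+1}|,g\rangle\big|-\big|\langle v_{r+1},g\rangle\big|\ \Big|\ Z_r\Big].$$
By symmetry, $\Psi$ has mean zero under the uniform law. At $g=G$, the expression inside the expectation is at least $2-2(\Delta_s+\Delta_{s+1})$. Apply (4) with $c=2|v_r|$, multiply by $\chi_r$ and take expectations:
$$1-2\delta'\le\mathbb E\big[2\|v_r\|_2\sqrt{2D_r}\,\chi_r\big]\le\sqrt2\,\Lambda\alpha_r\le4\delta'\Lambda^r.$$
Therefore $1\le5\delta'\Lambda^r=360\,\varepsilon\Lambda^r$. □

### B.6 Proof of Theorem 6 (Fairness Against Every Adversary)

Earlier sessions are independent of the current individual and samples, so we may treat them as part of the user's randomness. By Lemma 1 and the choice of flip probabilities, the final bit is $1$ with probability exactly $a_s$, given $V$ and $S=s$.

Suppose that the user decides $1$ with probability $g_1(V)$ after a final bit of $1$, and with probability $g_0(V)$ after a final bit of $0$. Since $V$ is independent of $S$, the rate vector is
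$$\mathbb E\big[g_1(V)\,a+g_0(V)(\mathbf 1-a)\big].$$
The vector inside the expectation is a convex combination of $\mathbf 0$, $a$, $\mathbf 1-a$ and $\mathbf 1$, all of which lie in $\mathcal C$. So the rate vector lies in $\mathcal C$.

For exact parity, all coordinates of $a$ are equal. Then $V$ and the final bit are jointly independent of $S$. □

### B.7 Proof of Theorem 7 (Producer Who Sees Only the Input)

If $P_1=P_2$, the producer sends $X$. Otherwise, the Jordan decomposition gives $P_1-P_2=\kappa(Q_1-Q_2)$. Here $\kappa>0$, and $Q_1,Q_2$ are probability measures carried by the two cells of a partition of $\mathcal X$.

Run the protocol of Theorem 3 with $t=2$ and the smallest $n=2^r-1\ge(3/\varepsilon)^4$. Use lists drawn from $Q_1$ and $Q_2$, the constraint $\mathcal C_{\tau/\kappa}$, and the cell containing $X$ in place of $S$.

For any user strategy, let $f(x)$ be the probability of deciding $1$ when $X=x$. Theorem 6, applied to the population with groups $Q_1$ and $Q_2$, gives $|\int f\,d(Q_1-Q_2)|\le\tau/\kappa$. Hence $|\int f\,d(P_1-P_2)|\le\tau$.

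The same decomposition shows that $h$ satisfies $\mathcal C_{\tau/\kappa}$ under $Q_1,Q_2$. The proof of Theorem 3 applies to every value of the real entry, so it gives error at most $3n^{-1/4}\le\varepsilon$ at every input. □

## C Example of the Lineup Protocol

Take $t=2$, $r=3$ and $n=7$. Suppose that the private labels of one list are $1,1,0,1,0,1,1$.

In round 0 the number of ones is odd, so the user retires position 1 with label $1$ and weight $1$. It splits the rest into $\{2,3,4\}$ and $\{5,6,7\}$, each of which contains two ones. Suppose that the producer names the second part.

In round 1 the user retires position 5 with label $0$ and weight $2$, and splits the rest into $\{6\}$ and $\{7\}$. Suppose that the producer names the first part. In round 2 the user retires position 6 with label $1$ and weight $4$.

If the real entry is in this list, it is now at position 1, 5 or 6, with probabilities $1/7$, $2/7$ and $4/7$. From the user's point of view its label is $1$ with probability $5/7$, exactly as at the start. The producer now knows that label, and can release it at the permitted rate.
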